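# Time Iteration with Inequality Constraints: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rendahl (2013) showed that time iteration converges to the optimal policy in bounded, strictly concave dynamic programmes with smooth convex inequality constraints. His proof passes through duality theory and the continuity of Lagrange multipliers. I replace it with two elementary inequalities. The first shows that the iteration is well defined and that the approximate value functions are continuously differentiable. It requires the approximate policies to be interior to the state space and the binding constraints to have independent gradients. The second requires neither condition. It shows that any time iteration started from the gradient of a bounded, continuous, concave guess reproduces the policies of value function iteration, and hence converges.

## 1. Introduction

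Borrowing limits, collateral requirements and irreversible investment all lead to dynamic models in which a constraint binds in some states and not in others. Such models are often solved by *time iteration*: one solves the first-order conditions for today's policy, given tomorrow's, and repeats.

Rendahl (2013) justified this practice for a large class of concave problems. His Proposition 1 states that each function produced by value function iteration is differentiable, and gives the gradient. His Proposition 2 deduces that the two iterations produce the same policies. Nearly all the work lies in the first step, which is an envelope theorem with binding constraints.

I prove both propositions from the definitions of concavity and of the derivative. For the first, I perturb the state and the choice together, and correct the choice so that it remains feasible. The resulting inequality has three terms. One gives the envelope formula, one the Euler equation, and one the sign of the multipliers. For the second, I add two tangent inequalities. This shows that the equivalence of the two iterations does not depend on an envelope theorem at all.

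Beyond calculus and linear algebra, the only input is the textbook theory of value function iteration, which Rendahl also takes as given. Not even the Kuhn-Tucker theorem is assumed. As in his proof, the first proposition needs a rank condition, and needs the policy at each iteration to be interior to the state space. Section 3 shows that it is false if only the limiting policy is interior.

Convergence of time iteration was studied earlier by Coleman (1991), using monotonicity, and by Deaton (1991), using a contraction. The envelope theorems closest to this paper are those of Benveniste and Scheinkman (1979), Milgrom and Segal (2002), Rincón-Zapatero and Santos (2009) and Marimon and Werner (2021). Both inequalities also have ancestors in mathematical programming, which are credited in Section 2.3.

## 2. Analysis

This section describes the problem, states the two propositions, and compares their proofs with earlier ones.

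### 2.1. The Problem

Consider the Bellman equation

$$v(x,z)=\max_{y\in\Gamma(x,z)}\Big\{F(x,y,z)+\beta\int_Z v(y,z')\,Q(z,dz')\Big\}. \tag{1}$$

The following conditions are maintained throughout.¹

(i) $X\subset\mathbb R^\ell$ is a convex Borel set, and $Z\subset\mathbb R^k$ is compact.

(ii) $Q$ is a transition function with the Feller property, and $0<\beta<1$.

(iii) $\Gamma$ is a continuous correspondence from $X\times Z$ to nonempty compact subsets of $X$. Each set $A_z=\{(x,y):y\in\Gamma(x,z)\}$ is convex.

(iv) $F$ is bounded and continuous on the graph of $\Gamma$. Each $F(\cdot,\cdot,z)$ is strictly concave and differentiable on $A_z$.

(v) The initial guess $v_0$ is bounded and continuous, and is concave and differentiable in $x$.

At a boundary point of a domain, differentiability means that the first-order expansion holds within that domain. A differentiable concave function then lies below each of its tangent planes.

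Value function iteration sets

$$\Phi_n(x,y,z)=F(x,y,z)+\beta\int_Z v_n(y,z')\,Q(z,dz'), \tag{2}$$

$$v_{n+1}(x,z)=\max_{y\in\Gamma(x,z)}\Phi_n(x,y,z),\qquad g_{n+1}(x,z)=\operatorname*{argmax}_{y\in\Gamma(x,z)}\Phi_n(x,y,z). \tag{3}$$

I use the following standard facts (Stokey *et al.*, 1989, pp. 263–266). Each $v_n$ is bounded, continuous, and concave in $x$. The maximisers in (1) and (3) are unique. The policies $g_n$ converge pointwise to the maximiser $g$ of (1), and uniformly if $X\times Z$ is compact.

**ASSUMPTION 1.** *$\Gamma(x,z)=\{y\in X:m(x,y,z)\le0\}$, where $m=(m_1,\dots,m_r)$ and each $m_j(\cdot,\cdot,z)$ is convex and differentiable on $X\times X$.*

Let $J_x$ and $J_y$ be the $\ell\times r$ matrices whose columns are the gradients of the $m_j$ in $x$ and in $y$.

**ASSUMPTION 2.** *At every point $(x,g_n(x,z),z)$, $n\ge1$, the columns of $J_y$ belonging to binding constraints are linearly independent.*

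**ASSUMPTION 3.** *$g_n(x,z)\in\operatorname{int}X$ for all $(x,z)$ and all $n\ge1$.*

Assumption 3 concerns the edge of $X$ only, and allows the constraints $m_j$ to bind. It holds whenever $\Gamma(x,z)\subset\operatorname{int}X$ for all $(x,z)$.

¹ Joint continuity of $F$ and $v_0$ is implicit in Rendahl's appeal to Stokey *et al.* (1989). His alternative case of a countable $Z$ is covered by giving $Z$ the discrete topology, since the proofs below never use its compactness.

### 2.2. Results

**DEFINITION 1.** *Let $p_0=v_{x,0}$, the gradient of $v_0$ in $x$. A **time iteration** is a sequence of functions $(h_n,\mu_n)_{n\ge1}$ such that, for each $n\ge0$ and each $(x,z)$, the pair $y=h_{n+1}(x,z)$, $\mu=\mu_{n+1}(x,z)$ satisfies*

$$y\in\Gamma(x,z),\qquad \mu\ge0,\qquad \mu\cdot m(x,y,z)=0, \tag{4}$$

$$0=F_y(x,y,z)-J_y(x,y,z)\mu+\beta\int_Z p_n(y,z')\,Q(z,dz'), \tag{5}$$

*where the integral is required to exist and, for $n\ge1$,*

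$$p_n(x,z)=F_x(x,h_n(x,z),z)-J_x(x,h_n(x,z),z)\,\mu_n(x,z). \tag{6}$$

Substituting (6) into (5) gives Rendahl's equation (7). Condition (4) spells out that $y$ is feasible and $\mu$ is a Lagrange multiplier.

**PROPOSITION 1.** *Under Assumptions 1–3, there are unique multipliers $\mu_n$ for which $(g_n,\mu_n)_{n\ge1}$ is a time iteration. For each $n\ge1$, the function $v_n$ is continuously differentiable in $x\in\operatorname{int}X$, with*

$$v_{x,n}(x,z)=F_x(x,g_n(x,z),z)-J_x(x,g_n(x,z),z)\,\mu_n(x,z).$$

*Proof.* See Appendix A.1. □

Say that $p_n$ *supports* $v_n$ if

$$v_n(\hat x,z)\le v_n(x,z)+p_n(x,z)\cdot(\hat x-x)\qquad\text{for all }x,\hat x\in X,\ z\in Z. \tag{7}$$

**PROPOSITION 2.** *Let Assumption 1 hold.*

*(a) If $p_n$ supports $v_n$, then every solution $(y,\mu)$ of (4)–(5) has $y=g_{n+1}(x,z)$.*

*(b) In every time iteration, $p_n$ supports $v_n$ and $h_n=g_n$ for all $n\ge1$. Hence $h_n\to g$ pointwise, and uniformly if $X\times Z$ is compact.*

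*Proof.* See Appendix A.2. □

Together these give Rendahl's theorem. Under Assumptions 1–3 there is exactly one time iteration, and it converges to the optimal policy. His one-step statement also follows. The function $p_n$ formed from $g_n$ and its multiplier supports $v_n$, by Proposition 1 and part (b). Any solution of the next step is therefore $g_{n+1}$, by part (a).

### 2.3. Discussion

#### 2.3.1. Comparison with earlier proofs

There are two established routes to the theorem. Both differentiate $v_n$ first, and then appeal to the sufficiency of the first-order conditions.

The *saddle point route* is Rendahl's, following Corollary 5 of Milgrom and Segal (2002). It obtains multipliers from convex duality and bounds them using a Slater point. It proves them continuous through the theorem of the maximum and a uniqueness result. It then squeezes the difference quotients of $v_n$, using the continuity of both policies and multipliers.

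The *subdifferential route* is the shortest earlier one that I know. It describes all supergradients of the value function in terms of multipliers, as in Rincón-Zapatero and Santos (2009) or, compactly, Guigues (2016, Lemma 2.1). This takes a sum rule and a formula for the normal cone of the constraint set, or else the Kuhn-Tucker theorem in $(x,y)$ jointly. Independence of the constraints leaves one supergradient, and Theorem 25.1 of Rockafellar (1970) gives differentiability. The brevity of this route comes from quoting those results, whose usual proofs rest on separating hyperplanes.

Appendix A uses none of this machinery. Its one lemma works at a single optimum, defines the multiplier by a formula, and reads every conclusion off one inequality. The calculation that proves the existence of multipliers, which both routes import, thus also proves the envelope formula.

A reader who wants only convergence can skip even that lemma, because Appendix A.2 stands alone. It applies whenever the equations of time iteration have been solved, even if the multipliers are not unique or $v_n$ has kinks.

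#### 2.3.2. Origins of the two inequalities

Bounding the directional derivative of a value function along feasible directions is classical (Gauvin and Tolle, 1977; Gauvin and Dubeau, 1982). Brezhneva *et al.* (2009) derive the Kuhn-Tucker theorem from linear algebra and the definition of the derivative, and the case $a=0$ in Lemma 1 is an argument of that kind. Using concavity to turn a lower bound into a derivative is the idea of Benveniste and Scheinkman (1979). I use the elementary form of it in Milgrom and Segal (2002, Corollary 3) and Oyama (2013).

The inequality behind Proposition 2 is the usual sufficiency argument for concave programmes, with the state allowed to vary. It also justifies the cuts used in decomposition methods (Geoffrion, 1972; Guigues, 2016). Marimon and Werner (2021) have already connected Euler and Bellman equations without differentiability.

The contribution here is the arrangement of these ideas. The multiplier rule and the envelope formula are obtained in one step, and (7) replaces differentiability as the induction hypothesis for convergence.

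## 3. An Example

Rendahl's Assumption 3 asks either that $\Gamma(x,z)\subset\operatorname{int}X$, or that $X$ be compact and $g(x,z)\in\operatorname{int}X$. His proof applies interiority to the maximiser at every iteration, and I have stated the assumption accordingly. If the second alternative referred to the limiting policy alone, Proposition 1 would be false.

To see this, let $X=[0,1]$, with no shocks, and take

$$F(x,y)=-(x-\tfrac12)^2-(y-\tfrac12)^2,\qquad m(x,y)=y-x-\tfrac12,\qquad v_0(x)=2x/\beta .$$

Assumptions 1 and 2 hold. The solution of (1) is $v(x)=-(x-\frac12)^2$, with the interior policy $g\equiv\frac12$. But $\Phi_0$ has slope $3-2y>0$ in $y$, so $g_1(x)=\min\{x+\frac12,1\}$. At $x=\frac12$, the function $v_1$ has left derivative $1$ and right derivative $0$.

Proposition 2 does not use Assumption 3, so it holds under either reading. Appendix B checks that the same is true of Rendahl's one-step statement, with multipliers defined by saddle points.

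## 4. Concluding Remarks

The theorem on time iteration combines two separate facts. Independent constraints and interior policies ensure that each step can be solved, and that the shadow prices $p_n$ are derivatives. Concavity ensures that any solution is the right one. Each fact follows from a single inequality. As in Rendahl (2013), the results concern the exact iteration, and do not address interpolation error.

## A Proofs

In the lemma, $z$ is fixed and suppressed, $\Gamma$ is as in Assumption 1, and the derivatives of $\Phi$ and $m$ are evaluated at $(x,y)$.

**LEMMA 1.** *Let $V(\hat x)=\max_{\hat y\in\Gamma(\hat x)}\Phi(\hat x,\hat y)$ be concave on $X$, and let the maximum at $x$ be attained at $y\in\operatorname{int}X$. Suppose that $\Phi$ is differentiable at $(x,y)$ and that the binding columns of $J_y$ are independent. Then exactly one $\mu\ge0$ satisfies $\mu\cdot m(x,y)=0$ and $\Phi_y=J_y\mu$. If $x\in\operatorname{int}X$, the partial derivatives of $V$ exist at $x$, and $V_x=\Phi_x-J_x\mu$.*

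*Proof.* Slack constraints must have zero multipliers and stay slack near $(x,y)$, so discard them. Then $J_y$ has a left inverse $R$, and the only candidate is $\mu=R\Phi_y$. (If no constraint binds, omit all terms involving $R$, $\mu$ or $c$.)

Take any $a,b\in\mathbb R^\ell$, with $a=0$ unless $x\in\operatorname{int}X$. Take any vector $c$ with one strictly positive entry for each binding constraint. Put

$$d=b-R^\top\big(J_x^\top a+J_y^\top b+c\big).$$

Since $RJ_y=I$, we have $J_x^\top a+J_y^\top d=-c$. Every binding constraint therefore has a strictly negative derivative in the direction $(a,d)$. As $y$ is interior, $y+td\in\Gamma(x+ta)$ for small $t>0$, and so

$$V(x+ta)-V(x)\ge\Phi(x+ta,y+td)-\Phi(x,y).$$

Divide by $t$ and let $t\downarrow0$. The one-sided derivative $V'(x;a)$ exists by concavity, and is at least $\Phi_x\cdot a+\Phi_y\cdot d$. Substituting for $d$ gives

$$V'(x;a)\ \ge\ (\Phi_x-J_x\mu)\cdot a+(\Phi_y-J_y\mu)\cdot b-\mu\cdot c. \tag{A.1}$$

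Set $a=0$, so that the left side is zero. Since $b$ is arbitrary, $\Phi_y=J_y\mu$. Then $\mu\cdot c\ge0$ for every positive $c$, so $\mu\ge0$.

Now let $x\in\operatorname{int}X$ and write $p=\Phi_x-J_x\mu$. Letting $c\to0$ in (A.1), for $a$ and for $-a$, gives

$$p\cdot a\le V'(x;a)\le-V'(x;-a)\le p\cdot a,$$

where the middle inequality follows from $V(x+ta)+V(x-ta)\le2V(x)$. Hence $V_x=p$. □

### A.1 Proof of Proposition 1

*Proof.* Suppose that the partial derivatives of $v_n$ exist on $\operatorname{int}X\times Z$ and equal $p_n$. This holds for $n=0$. For a coordinate vector $e_i$ and small $t>0$, concavity gives

$$\frac{v_n(x+te_i,z)-v_n(x,z)}{t}\le p_n(x,z)\cdot e_i\le\frac{v_n(x,z)-v_n(x-te_i,z)}{t}.$$

The outer terms are continuous in $(x,z)$, and at any given point their difference tends to zero with $t$. So $p_n$ is continuous on $\operatorname{int}X\times Z$. The outer terms are also bounded by $2\sup|v_n|/t$, so $p_n$ is bounded locally in $x$, uniformly in $z$. By dominated convergence, the integral in (2) is continuously differentiable in $y\in\operatorname{int}X$, with gradient $\int_Z p_n(y,z')\,Q(z,dz')$.

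By Assumptions 2 and 3, Lemma 1 now applies at each $(x,z)$, with $\Phi=\Phi_n$, $V=v_{n+1}$ and $y=g_{n+1}(x,z)$. It gives a unique $\mu_{n+1}(x,z)$ satisfying (4)–(5). It also gives $v_{x,n+1}=F_x-J_x\mu_{n+1}=p_{n+1}$ on $\operatorname{int}X\times Z$, which completes the induction. □

### A.2 Proof of Proposition 2

*Proof.* Suppose that $p_n$ supports $v_n$, and let $(y,\mu)$ solve (4)–(5) at $(x,z)$. Write

$$p=F_x(x,y,z)-J_x(x,y,z)\mu,\qquad q=\beta\int_Z p_n(y,z')\,Q(z,dz').$$

By (4), the function $F-\mu\cdot m$ is concave on $A_z$, is at least $F$ there, and equals $F$ at $(x,y)$. By (5), its gradient at that point is $(p,-q)$. So for every $(\hat x,\hat y)\in A_z$,

$$F(\hat x,\hat y,z)\le F(x,y,z)+p\cdot(\hat x-x)-q\cdot(\hat y-y). \tag{A.2}$$

Integrating (7) gives

$$\beta\int_Z v_n(\hat y,z')\,Q(z,dz')\le\beta\int_Z v_n(y,z')\,Q(z,dz')+q\cdot(\hat y-y). \tag{A.3}$$

Add the two:

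$$\Phi_n(\hat x,\hat y,z)\le\Phi_n(x,y,z)+p\cdot(\hat x-x). \tag{A.4}$$

Setting $\hat x=x$ shows that $y$ is the unique maximiser $g_{n+1}(x,z)$. This proves (a).

Maximising (A.4) over $\hat y\in\Gamma(\hat x,z)$ then gives $v_{n+1}(\hat x,z)\le v_{n+1}(x,z)+p\cdot(\hat x-x)$. In a time iteration $p=p_{n+1}(x,z)$, so $p_{n+1}$ supports $v_{n+1}$. Since $p_0$ supports the concave function $v_0$, part (b) follows by induction and the convergence of $g_n$. □

## B Multipliers Defined by Saddle Points

This appendix is not needed for Propositions 1 and 2. It derives Rendahl's one-step statement from Assumption 1, using his definition of the multipliers. That definition maximises a Lagrangian over all of $X$, so here $F(\cdot,\cdot,z)$ is taken to be defined and differentiable on $X\times X$.

Fix $(x,z)$, and let $(y,\mu)$ be a saddle point of $\Phi_n-\mu\cdot m$. That is, (4) holds and $y$ maximises $K+W$ over $X$, where

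$$K(\hat y)=F(x,\hat y,z)-\mu\cdot m(x,\hat y,z),\qquad W(\hat y)=\beta\int_Z v_n(\hat y,z')\,Q(z,dz').$$

For $\hat y\in X$ and $0<t\le1$, put $y_t=y+t(\hat y-y)$. Concavity of $W$ and optimality of $y$ give

$$t\,[W(\hat y)-W(y)]\le W(y_t)-W(y)\le K(y)-K(y_t).$$

Dividing by $t$ and letting $t\downarrow0$ yields (A.3) with $q=-K_y(y)$. Inequality (A.2) holds with the same $q$, so (A.4) follows. Thus the function $p_{n+1}$ formed from $g_{n+1}$ and any saddle point multipliers supports $v_{n+1}$. By Proposition 2(a), every solution of the next step of time iteration has $y=g_{n+2}(x,z)$. □
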